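# Separating Trend from Noise at Coarse Scales via Wavelets and Differencing

Claude

*Autonomous unpublished manuscript*

**Abstract.** At coarse scales, a smooth trend can be much larger than the noise in a time series. We show that the evolutionary wavelet spectrum of locally stationary wavelet noise can nevertheless be recovered at such scales, provided that the generating wavelet is rougher than the trend. For every Daubechies wavelet, every order $n$ of differencing, and short or long memory, we find the minimax relative error up to constants, uniformly in scale and sample size. Its exponent is determined by a pressure equation for the wavelet filter. At the scale where trend and noise have equal size, consistent estimation is possible if and only if the wavelet lies outside the Sobolev space $W^{n,2}$. For Haar wavelets, short memory and a Lipschitz trend, the recoverable proportion of scales is exactly $7/10$, while the corrected periodogram of the differenced series fails from $2/3$ onwards. We also find the exact order of the smallest eigenvalue of the correction matrix for $n$-th differences, and show that this order stops deteriorating once $n$ passes a threshold.

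*Keywords:* Differencing, locally stationary time series, minimax rate, wavelet regularity, wavelet spectrum.

## 1 Introduction

A trend and the low-frequency part of a noise process can look very much alike. This article asks when they can be told apart in the model
$$X_t=\mu_t+\epsilon_t,\qquad 0\le t<T,\tag{1.1}$$
where $\mu$ is smooth and deterministic, and $\epsilon$ is a locally stationary wavelet (LSW) process in the sense of Nason et al. (2000). The question is central to joint estimation, because a rule for smoothing the trend needs the noise level at the scales where trend and noise have similar size.

McGonigle, Killick and Nunes (2022a), henceforth MKN, estimate the evolutionary wavelet spectrum (EWS) of $\epsilon$ by differencing the data and correcting the wavelet periodogram with a matrix $D^1$. They prove that a rescaling of $D^1$ has a bounded inverse for the Haar and Shannon wavelets, and leave other wavelets open. Their error bound worsens at coarse scales, which they attribute to information lost in differencing, and they expect the loss to grow with every further difference. On numerical grounds they retain the finest $7/10$ of the scales. This is also the default in their software (McGonigle et al., 2024).

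Other theory for EWS estimation includes Van Bellegem and von Sachs (2008), for zero-mean series, and McGonigle et al. (2022b), who remove the trend by vanishing moments. The risk bounds in these papers are upper bounds. Cardinali and Nason (2017) study the correction matrix without differencing. For independent errors, Hall and Carroll (1989) and Wang et al. (2008) study the effect of an unknown mean on variance estimation. The minimax rate in the latter paper expresses a familiar principle: a variance cannot be resolved below the squared oscillation of the mean.

We show that this principle can fail for LSW processes, and determine what replaces it. A compactly supported wavelet has limited smoothness, so each coarse scale leaves a faint trace at high frequencies, where a smooth trend has little power. We construct quadratic forms in the differenced data which read this trace and cancel every other scale. They attain the minimax rate (Theorem 3.4), and they are consistent at scales where the trend exceeds the noise by a power of $T$ (Corollary 4.1). The same construction gives the exact conditioning of MKN's matrices for all orders of differencing (Theorem 3.3).

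Section 2 describes the model and the regularity exponents that we need. Section 3 constructs the estimator and states the main theorems, and Section 4 identifies the recoverable scales. Section 5 concludes. All proofs are in the appendix.

## 2 Wavelets and the Trend-LSW Model

We index scales by $j=1,2,\dots$, with $j=1$ the finest; MKN write $-j$. Put $\oint F=(2\pi)^{-1}\int_{-\pi}^{\pi}F$ and $\langle x\rangle=\max(1,|x|)$.

Let $\psi$ be a Daubechies wavelet, of any phase, with $N\ge1$ vanishing moments. The squared gain of its low-pass filter is
$$M(\omega)=\cos^{2N}(\omega/2)\,Q(\omega),\qquad Q(\omega)=\sum_{k=0}^{N-1}\binom{N-1+k}{k}\sin^{2k}(\omega/2),$$
and $M(\omega)+M(\omega+\pi)=1$. The discrete wavelet $\psi_j$ is a real sequence of unit norm, supported in an interval of length less than $2N2^j$ containing $0$. Its squared gain $\hat\Psi_j=|\hat\psi_j|^2$ is the Fourier transform of the autocorrelation wavelet, and
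$$\hat\Psi_j=2\hat\Phi_{j-1}-\hat\Phi_j,\qquad \hat\Phi_j(\omega)=\prod_{k=0}^{j-1}2M(2^k\omega),\qquad\hat\Phi_0=1.\tag{2.1}$$

### 2.1 Model Definition

Fix an integer $n\ge1$ and numbers $0<\gamma\le1$, $4\le p\le\infty$, $K_4\ge3$ and $L_0>0$. Write $\nabla X_t=X_t-X_{t-1}$.

**Definition 2.1.** For $0<L\le L_0$ and $T\ge n+2$, the class $\mathcal C$ consists of the models (1.1) with
$$\epsilon_t=\sum_{j\ge1}\sum_{k\in\mathbb Z}S_j(k/T)^{1/2}\,\psi_j(t-k)\,\xi_{j,k}$$
which have the following properties.

1. The $\xi_{j,k}$ are independent, with mean $0$, variance $1$ and fourth moment at most $K_4$.
2. Each function $2^{\gamma j}S_j$ maps $\mathbb R$ into $[0,2]$ and has Lipschitz constant at most $1$.
3. The trend satisfies $\big(T^{-1}\sum_{t=n}^{T-1}|\nabla^n\mu_t|^p\big)^{1/p}\le LT^{-n}$, with a maximum when $p=\infty$.

Geometric decay of the EWS $\{S_j\}$ is the condition under which MKN estimate the local autocovariance. White noise has $S_j=2^{-j}$, so $\gamma=1$ is the short-memory case, and $\gamma<1$ allows long memory. Property 3 holds if $\mu_t=\mu(t/T)$ and the $(n-1)$-th derivative of $\mu$ is $L$-Lipschitz.

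We measure error relative to the nominal size $2^{-\gamma j}$ of the spectrum. The minimax risk is
$$\mathcal R_{j,T}=\inf_{\hat S_j}\ \sup_{\mathcal C}\ 4^{\gamma j}\,\mathbb E\int_0^1\big(\hat S_j(z)-S_j(z)\big)^2dz .$$
It will be described by
$$\rho_j=(2^j/T)^{1/3},\qquad B_j=L^2\,2^{\gamma j}\,(2^j/T)^{2n}.$$
Here $\rho_j$ is the usual rate for a Lipschitz function observed $T/2^j$ times. The quantity $B_j$ is the *trend-to-noise ratio* at scale $j$, since an admissible sinusoid of frequency $2^{-j}$ can have squared amplitude $L^2(2^j/T)^{2n}$.

The constants in $\lesssim$ and $\asymp$ may depend on $N,n,\gamma,p,K_4,L_0$, but not on $T$, $L$ or the scale.

### 2.2 Background to Wavelet Regularity

Let $Q_j(\omega)=\prod_{k=0}^{j-1}Q(2^k\omega)$, and define
$$\Lambda(x)=\langle x\rangle^{-2N}\prod_{k\ge1}Q(2^{-k}x),\qquad \sigma(q)=2Nq-1-\lim_{j\to\infty}\frac1j\log_2\oint Q_j^q\quad(q\ge0).$$
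The function $\Lambda$ is an envelope for $|\hat\psi|^2$. The limit is the pressure of $q\log Q$ under the doubling map, in base two. Its connection with wavelet regularity is classical; see Eirola (1992), Cohen and Daubechies (1996) and Fan and Lau (1998).

We use the following facts, whose short proofs are recalled in Section A.1. The function $\sigma$ is continuous, $\sigma(0)=-1$, and $\sigma(q)-2q$ is nondecreasing. The wavelet lies in $W^{s,2}$ exactly when $2s<\sigma(1)$, and its autocorrelation function does so exactly when $2s<\sigma(2)$.

For Haar wavelets $Q=1$, so $\sigma(q)=2q-1$. For $N=2$ we have $\oint Q_j=2^j$, so $\sigma(1)=2$. For $N=3,4,5$, the values of $\sigma(1)/2$ are approximately $1.42$, $1.78$ and $2.10$ (Eirola, 1992).

From now on $q$ denotes the unique root in $(0,2)$ of
$$\sigma(q)=2n(2-q)+2(1-\gamma)(q-1).\tag{2.2}$$
The root exists and is unique because the left side minus the right is strictly increasing, negative at $0$ and positive at $2$. Evaluating at $1$ shows that $q-1$ has the sign of $2n-\sigma(1)$. In particular,
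$$q<1\iff\psi\in W^{n,2}.\tag{2.3}$$

## 3 Spectral Estimation Beneath a Trend via Differencing

### 3.1 Limits of the Differenced Wavelet Periodogram

The correction matrix of MKN for $n$-th differences is $D^n_J=(D^n_{jl})_{j,l\le J}$, where
$$D^n_{jl}=\oint|1-e^{i\omega}|^{2n}\,\hat\Psi_j\hat\Psi_l .$$
Their recommended estimator uses first differences. With a running mean smoother, it is
$$\hat S^{\nabla}_j(k/T)=\sum_{l\le J}(D^1_J)^{-1}_{jl}\,\frac1{2W+1}\sum_{|k'-k|\le W}\Big(\sum_t\nabla X_t\,\psi_l(t-k')\Big)^2 .$$
It obeys the principle described in the introduction.

**Proposition 3.1.** Suppose that $j\le J$ and $W+2N2^J\le T/8$. However the boundaries are treated, the maximal risk of $\hat S_j^\nabla$ over $\mathcal C$ is at least a constant multiple of $B_j^2$.

### 3.2 Intuition Behind the New Procedure

The following calculation is only motivation. Take Haar wavelets, $n=\gamma=1$, and a spectrum which is constant in time. The autocovariance is piecewise linear. Scale $j$ contributes a corner at lag $2^j$, where the slope changes by about $2^{-j}S_j\approx4^{-j}$.

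To detect the corner, form differences of adjacent block means of length $\ell\ll2^j$, and compute their sample covariance at lag $2^j$. The corner contributes about $\ell4^{-j}$. A Lipschitz trend contributes at most about $(\ell/T)^2$, and the sampling error is about $(\ell T)^{-1/2}$.

The wavelet periodogram corresponds to $\ell\approx2^j$, and requires $2^j\ll T^{2/3}$. Shorter blocks reduce the trend's contribution faster than the signal. The best choice is $\ell=T^{3/5}$, which requires only $2^j\ll T^{7/10}$.

Other Daubechies wavelets have no isolated corners, and their high-frequency power is spread very unevenly. We therefore need a way to read a given scale at frequencies of our own choosing.

### 3.3 Frequency-Localised Duals of the Autocorrelation Wavelets

Set $S_0=0$ and $b_m=2S_{m+1}-S_m$. By (2.1),
$$\sum_{j\ge1}S_j\hat\Psi_j=\sum_{m\ge0}b_m\hat\Phi_m,\qquad S_j=\sum_{m=0}^{j-1}2^{m-j}b_m .\tag{3.1}$$
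It therefore suffices to recover the $b_m$.

Call an even, positive, continuous function $\Gamma$ *moderate*, with constant $C_0$, if $\Gamma(x+y)\le C_0\langle y\rangle^{C_0}\Gamma(x)$ for all $x,y$. The next result gives exact duals with any prescribed moderate frequency profile.

**Proposition 3.2.** Let $\Gamma$ be moderate. For every $m\ge0$ there is a polynomial $g_m(\omega)=\sum_\tau g_{m,\tau}e^{i\tau\omega}$, with real coefficients and lags $\lfloor2^{m-2}\rfloor\le\tau\le C2^m$, such that
$$\oint g_m\hat\Phi_l=\delta_{lm}\quad\text{for all }l\ge0,\tag{3.2}$$
$$|g_m(\omega)|\le C\,\frac{\min(1,|2^m\omega|)^{2n}\ \Gamma(2^m\omega)}{\int_{|x|\le\pi2^m}\Gamma\Lambda\,dx}\quad\text{for }|\omega|\le\pi.\tag{3.3}$$
The constant $C$ depends only on $N$, $n$ and $C_0$.

### 3.4 Bounded Invertibility and $n$-th Order Differencing

A first consequence is the exact conditioning of $D^n$. Put
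$$d_j=\begin{cases}2^{j(1-2n)},&2n<\sigma(2),\\ (j+1)\,2^{j(1-2n)},&2n=\sigma(2),\\ 2^{j(1-\sigma(2))},&2n>\sigma(2).\end{cases}$$

**Theorem 3.3.** For every Daubechies wavelet and every $n\ge1$, uniformly in $J$ and $c\in\mathbb R^J$,
$$c^\top D_J^n\,c\gtrsim\sum_{j\le J}d_jc_j^2,\qquad D^n_{jj}\asymp d_j,\qquad\lambda_{\min}(D^n_J)\asymp d_J .$$

Since $\sigma(2)\ge3$, first differences always give $d_j=2^{-j}$. Hence MKN's operator $P_{jl}=2^{j/2}D^1_{jl}2^{l/2}$ has a bounded inverse for all Daubechies wavelets.

Further differences accelerate the decay of the smallest eigenvalue only until $n$ passes $\sigma(2)/2$, the Sobolev exponent of the autocorrelation function. For Haar wavelets, for example, $\lambda_{\min}(D^n_J)\asymp4^{-J}$ for every $n\ge2$.

### 3.5 Smoothing and Minimax Theory

For estimation we use the profile
$$\Gamma_\lambda(x)=\min\big\{\langle x\rangle^{2-2\gamma}\Lambda(x),\ \lambda\langle x\rangle^{2n}\big\},\qquad \mathcal I(\lambda)=\int_{\mathbb R}\Gamma_\lambda\Lambda\,dx .$$
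The first entry is the natural weight when there is no trend. The second caps the influence that a trend can have at any frequency, in the manner of Huber's (1964) clipped scores.

The function $\mathcal I$ is continuous, bounded and nondecreasing, and $\mathcal I(\lambda)/\lambda$ is nonincreasing. Thus $\lambda\,\mathcal I(\lambda)^{-2/3}$ increases strictly from $0$ to $\infty$. Define $\lambda_m$ and $r_m$ by
$$\lambda_m\,\mathcal I(\lambda_m)^{-2/3}=\frac{\rho_m}{B_m},\qquad r_m=\frac{\rho_m}{\mathcal I(\lambda_m)^{1/3}}=\frac{B_m\lambda_m}{\mathcal I(\lambda_m)} .\tag{3.4}$$
Fix a nonzero window $w\in C_c^\infty(0,1)$ with $0\le w\le1$ and $|w'|\le1$. Fix also a large constant $C_1$, and then a small constant $c_1$.

**Algorithm 1 (estimation of $S_j(z)$).** If $r_j>c_1$, return $0$. Otherwise, for $m=0,\dots,j-1$:

1. Take $g_m$ from Proposition 3.2 with $\Gamma=\Gamma_{\lambda_m}$, and factor it as $g_m(\omega)=|1-e^{i\omega}|^{2n}\sum_\tau u_\tau e^{i\tau\omega}$.
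2. Put $H=\lceil C_1r_mT\rceil$. Choose the block $\{t_0,\dots,t_0+2H\}\subset\{n,\dots,T-1\}$ with $t_0$ nearest to $zT$. Let the weights $w_t$ be proportional to $w((t-t_0)/H)$, with sum one.
3. Compute $\hat b_m(z)=\sum_tw_t\sum_\tau u_\tau\,\nabla^nX_t\,\nabla^nX_{t+\tau}$.

Return $\hat S_j(z)=\sum_{m<j}2^{m-j}\,\hat b_m(z)$.

The factorisation in Step 1 is possible because of (3.3). We can now state the main result.

**Theorem 3.4.** Let $q$ solve (2.2), put $\kappa=(2-q)/(2q-1)$ when $q>1$, and define
$$R_j=\rho_j+\begin{cases}B_j,&2n<\sigma(1),\\[2pt] B_j/\log(e+B_j/\rho_j),&2n=\sigma(1),\\[2pt] B_j^{\kappa}\,\rho_j^{1-\kappa},&2n>\sigma(1).\end{cases}$$
For every Daubechies wavelet and $4\le p<\infty$, uniformly over $2\le2^j\le T$ and $0<L\le L_0$,
$$\mathcal R_{j,T}\asymp\min(1,R_j^2).$$
Algorithm 1 attains the upper bound, and the lower bound holds for Gaussian innovations. For $p=\infty$ the upper bound is unchanged, and the lower bound holds with $B_j/\log T$ in place of $B_j$.

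While $B_j\lesssim\rho_j$, the rate is the same as in the limit $L\to0$, so the trend costs nothing. In every regime the optimal estimator uses only $\nabla^nX$. Any loss in the rate is therefore caused by the trend, and none by differencing.

In the third case $0<\kappa<1$. The bias $B_j$ of Proposition 3.1 is then replaced by a weighted geometric mean of $B_j$ and $\rho_j$, which can tend to zero while $B_j$ tends to infinity.

## 4 Separating the Trend from the Noise

Call $j$ a *crossover scale* if $2^j\asymp T^{2n/(2n+\gamma)}$, so that $B_j\asymp1$ for fixed $L$. Define
$$\beta^*=\frac{2n+\vartheta}{2n+\vartheta+\gamma},\qquad \vartheta=\frac{\max(q-1,0)}{2-q}.$$

**Corollary 4.1.** Fix $L$ and let $T\to\infty$.

(a) Let $p<\infty$. At a crossover scale, $\mathcal R_{j,T}\to0$ if and only if $\psi\notin W^{n,2}$.

(b) Let $4\le p\le\infty$, $2^j\le T$ and $j/\log_2T\to\beta$. Then $\mathcal R_{j,T}\to0$ if $\beta<\beta^*$, and $\liminf\mathcal R_{j,T}>0$ if $\beta>\beta^*$.

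The impossibility statements hold even if the spectrum is known to be constant in time.

For Haar wavelets and $\gamma=1$ we obtain
$$q=\frac{4n+1}{2n+2},\qquad\kappa=\frac1{2n},\qquad\beta^*=1-\frac3{8n+2}.$$
With $n=1$ and $p<\infty$, this gives
$$\mathcal R_{j,T}\asymp\min\big\{1,\ (2^j/T)^{2/3}+L^2\,2^{10j/3}\,T^{-7/3}\big\},\qquad\beta^*=7/10 .$$
The agreement with MKN's rule of thumb should be regarded as a coincidence, since their estimator has worst-case risk bounded away from zero from $\beta=2/3$ onwards.

For $n=1$, the crossover scale is recoverable at a polynomial rate when $N=1$, at a logarithmic rate when $N=2$, and not at all when $N=3,4,5$. For $n=2$ it is recoverable at a polynomial rate for $N\le4$, which includes the default wavelet of McGonigle et al. (2024).

## 5 Concluding Remarks

Whether a trend can be separated from LSW noise of the same size is decided by a comparison of smoothness: the wavelet must fail to have the $n$ square-integrable derivatives that the trend has. How far beyond the crossover one can go depends on finer information, namely the decay of $|\hat\psi|^2$ in $L^q$ at the exponent selected by (2.2).

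The gain comes from the fine structure of the generating wavelet, so it requires that wavelet to be correctly specified. Algorithm 1 also uses $n$, $L$ and $\gamma$, and its constants have not been optimised. We do not address adaptation to these parameters, or whether the logarithm in the lower bound for $p=\infty$ can be removed.

## Appendix A: Proofs of Results

### A.1 Preliminary Lemmas

Write $\|\omega\|$ for the distance from $\omega$ to $2\pi\mathbb Z$. Products, real powers and minima of moderate functions are moderate, and multiplication by a positive number does not change the constant.

If $\Gamma$ is moderate, $H\gtrsim2^m$ and $\alpha$ is large enough, the definition gives
$$\oint\langle H\|\omega-\omega'\|\rangle^{-\alpha}\,\Gamma(2^m\|\omega'\|)\,d\omega'\lesssim H^{-1}\,\Gamma(2^m\|\omega\|).\tag{A.1}$$
For every $\alpha$, real $s$ and $H\gtrsim1$, Poisson summation gives
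$$\Big|\sum_tw(t/H-s)e^{-it\omega}\Big|\lesssim H\langle H\|\omega\|\rangle^{-\alpha}.\tag{A.2}$$

**Lemma A.1.**

(a) $\Lambda$ is moderate, $\Lambda(2x)\asymp\Lambda(x)$ and $\Lambda(x)\lesssim\langle x\rangle^{-2}$. Uniformly in $k\ge0$, $\langle2^kx\rangle^2\Lambda(2^kx)\lesssim\langle x\rangle^2\Lambda(x)$.

(b) For $|\omega|\le4\pi$, $\Lambda(2^j\omega)\asymp\langle2^j\omega\rangle^{-2N}Q_j(\omega)$. For $|\omega|\le\pi$, both $\hat\Phi_j(\omega)$ and $\hat\Psi_j(\omega)$ are $\lesssim2^j\Lambda(2^j\omega)$.

(c) For fixed $s\ge0$, $\oint Q_j^s\asymp2^{j(2Ns-1-\sigma(s))}$ and $\int_{2\pi2^j}^{4\pi2^j}\Lambda^s\asymp2^{-j\sigma(s)}$.

(d) The function $f=\sum_{l\ge1}2^{-\gamma l}\hat\Psi_l$ satisfies $f(\omega)\asymp|\omega|^{\gamma-1}$ for $0<|\omega|\le\pi$.

*Proof.* The function $Q$ is Lipschitz, $Q(0)=1$, and $1\le Q\le\binom{2N-1}{N}\le4^{N-1}$.

(a) Replacing $x$ by $x+y$ changes $\sum_k\log Q(2^{-k}x)$ by at most $C\sum_k\min(1,2^{-k}|y|)\lesssim1+\log\langle y\rangle$. So $\Lambda$ is moderate. The other claims follow because $\Lambda\asymp1$ on $[-2,2]$ and, for $|x|\ge1$,
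$$\Lambda(2x)/\Lambda(x)=4^{-N}Q(x)\in[4^{-N},1/4].$$

(b) The first claim holds because $\prod_{k\ge1}Q(2^{-k}\omega)\asymp1$ for $|\omega|\le4\pi$. For the second, use $\hat\Psi_j\le2\hat\Phi_{j-1}$ and
$$2^{-j}\hat\Phi_j(\omega)=\Big(\frac{\sin(2^{j-1}\omega)}{2^j\sin(\omega/2)}\Big)^{2N}Q_j(\omega).\tag{A.3}$$

(c) On an interval of length $2\pi2^{-j}$, the oscillation of $\log Q_j$ is bounded uniformly in $j$. We refer to this as *bounded distortion*. Since $Q_{j+l}(\omega)=Q_j(\omega)Q_l(2^j\omega)$, it gives $\oint Q_{j+l}^s\asymp\oint Q_j^s\oint Q_l^s$. Fekete's lemma, applied in both directions, gives the existence of $\sigma(s)$ and the first estimate. The second follows from (b).

(d) Put $\Pi_l=2^{-l}\hat\Phi_l(\omega)$, which decreases from $1$ to $0$. Then $f=\sum_l2^{(1-\gamma)l}(\Pi_{l-1}-\Pi_l)$. Choose $k\ge0$ with $\pi/2<2^k|\omega|\le\pi$. By (A.3), $f\ge2^{(1-\gamma)k}\Pi_k\gtrsim2^{(1-\gamma)k}$. The terms with $l\le k$ sum to at most $2^{(1-\gamma)k}$. The remaining terms sum to $O(2^{(1-\gamma)k})$, since $\Pi_l\lesssim4^{k-l}$ by (a) and (b). ∎

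The bounds on $Q$ show that the difference quotients of $\sigma$ lie in $[2,2N]$. Also,
$$|\hat\psi(x)|^2=M(x/2+\pi)\prod_{k\ge2}M(2^{-k}x)\asymp\sin^{4N}(x/4)\,\Lambda(x)\qquad(|x|\ge1).$$
As $\Lambda$ is moderate, the sine factor does not affect the convergence of Sobolev integrals. Together with (c), this proves the facts stated in Section 2.2.

**Lemma A.2.** For $\lambda\ge1$, $\mathcal I(\lambda)\asymp1$. For $0<\lambda\le1$,
$$\mathcal I(\lambda)\asymp\begin{cases}\lambda,&q<1,\\ \lambda\log(e/\lambda),&q=1,\\ \lambda^{2-q},&q>1.\end{cases}$$
For a suitable $C$, the same estimates hold when the integral is restricted to $|x|\le C\langle\lambda^{-1/(2n+2\gamma)}\rangle$.

*Proof.* The case $\lambda\ge1$ follows from Lemma A.1(a). For $\lambda\le1$ we use a stopping-time argument of the kind familiar from Moran covers in fractal geometry. Put $Z(x)=\langle x\rangle^{2-2\gamma-2n}\Lambda(x)$ and $\nu=4n+2\gamma-2$, so that
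$$\Gamma_\lambda\Lambda=\langle x\rangle^\nu\min(Z^2,\lambda Z).$$
For a dyadic subinterval $I$ of $[0,2\pi)$ of generation $k\ge0$, let
$$z_I=2^{k(2-2\gamma-2n-2N)}\sup_IQ_k,\qquad p_I=2^{\nu k}z_I^q .$$
The intervals $2^k(2\pi+I)$ have length $2\pi$ and tile $[2\pi,\infty)$. On each of them $Z\asymp z_I$, by Lemma A.1(b) and bounded distortion. The contribution of $[0,2\pi]$ is comparable with that of generation $0$. Hence
$$\mathcal I(\lambda)\asymp\sum_Ip_I\min\big(z_I^{2-q},\ \lambda z_I^{1-q}\big).\tag{A.4}$$

By Lemma A.1(c) and (2.2), the $p_I$ of any one generation have sum $\asymp1$. By bounded distortion, the descendants of $I$ in any one generation have sum $\asymp p_I$. Refining to a common generation, we see that $\sum p_I\lesssim1$ over any finite disjoint family, and $\sum p_I\asymp1$ over any finite partition.

The root has $z_I=1$. For some $c\in(0,1)$, every child $I'$ of $I$ satisfies
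$$c\,z_I\le z_{I'}\le4^{-(n+\gamma)}z_I .$$
Thus the intervals with $2^{-l-1}<z_I\le2^{-l}$ form a finite disjoint family, and (A.4) is at most a constant times
$$\sum_{l\ge0}\min\big(2^{-l(2-q)},\ \lambda2^{l(q-1)}\big).$$
This sum has the stated order.

Conversely, for each $l\ge0$, the maximal intervals with $z_I\le c^l$ form a finite partition, on which $c^{l+1}<z_I\le c^l$. Different values of $l$ give different intervals. Those with $c^l\ge\lambda$ contribute at least a constant times $\lambda\sum_{c^l\ge\lambda}c^{l(1-q)}$, which again has the stated order. Their generations satisfy $c\lambda\le4^{-(n+\gamma)k}$, which proves the last claim. ∎

**Lemma A.3.** For $1\le2^m\le T$,
$$r_m\asymp R_m,\qquad r_m\gtrsim\rho_m,\qquad r_{m+1}\ge2^{1/3}r_m,\qquad\int_{|x|\le\pi2^m}\Gamma_{\lambda_m}\Lambda\asymp\mathcal I(\lambda_m).$$

*Proof.* If $B_m\le\rho_m$, then $\lambda_m\gtrsim1$ and $r_m\asymp\rho_m\asymp R_m$. Otherwise $\lambda_m\lesssim1$, and we substitute Lemma A.2 into (3.4).

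- If $q<1$, then $r_m\asymp B_m$.
- If $q=1$, then $\log(e+1/\lambda_m)\asymp\log(e+B_m/\rho_m)$, so $r_m\asymp B_m/\log(e+B_m/\rho_m)$.
- If $q>1$, then $\lambda_m^{(2q-1)/3}\asymp\rho_m/B_m$, so $r_m\asymp\rho_m(B_m/\rho_m)^\kappa$.

The second claim holds because $\mathcal I$ is bounded. The third holds because $\rho_m/B_m$, and hence $\mathcal I(\lambda_m)$, is nonincreasing in $m$.

Finally, $\rho_m/B_m\ge L_0^{-2}2^{-\gamma m}$ and $\mathcal I(\lambda)\gtrsim\min(1,\lambda)$, so $\lambda_m\gtrsim2^{-3\gamma m}$. Therefore $\lambda_m^{-1/(2n+2\gamma)}\lesssim2^{3m/4}$, and Lemma A.2 gives the last claim for all large $m$. For bounded $m$, both sides are $\asymp1$. ∎

### A.2 Proof of Proposition 3.2

If a trigonometric polynomial $G$ satisfies $G(\omega)+G(\omega+\pi)=1$, then
$$\oint2G(\omega)F(2\omega)\,d\omega=\oint F\tag{A.5}$$
for every continuous $2\pi$-periodic $F$.

*Step 1: an exact dual.* The polynomial $M$ has degree exactly $2N-1$. We can therefore choose a real $c$ such that
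$$U(\omega)=c\,e^{i(2N-1)\omega}(1-e^{2i\omega})^{2n}M(\omega+\pi)$$
has only nonnegative lags and constant term $1$. This is a differenced form of the interpolation error filter of Deslauriers and Dubuc (1989); see Saito and Beylkin (1993) for the link with autocorrelation wavelets.

The polynomial $U$ vanishes to order $2N+2n$ at $0$. The product $UM$ changes sign under $\omega\mapsto\omega+\pi$, so $\oint U\hat\Phi_l=0$ for $l\ge1$. Repeated use of (A.5) now gives
$$\oint U(2^m\omega)\hat\Phi_l(\omega)\,d\omega=\mathbf 1\{l\le m\}.$$
Define $V_0=U$ and $V_m(\omega)=U(2^m\omega)-U(2^{m-1}\omega)$ for $m\ge1$. Then $\oint V_m\hat\Phi_l=\delta_{lm}$. For $m\ge1$ the constant terms cancel, so the lags of $V_m$ lie in $[2^{m-1},C2^m]$.

*Step 2: a kernel concentrated at an arbitrary frequency $\theta$.* Let $\tilde M$ and $\tilde\phi$ be the squared gain and scaling function of a Daubechies wavelet of large order $N'$. By Daubechies (1992, Section 7.1.2), the Fourier transform of $\tilde\phi$ is $O(\langle x\rangle^{-N'(1-\frac12\log_23)})$, and hence $O(\langle x\rangle^{-N'/5})$. Its squared modulus is $\prod_{k\ge1}\tilde M(2^{-k}x)$, which is bounded below on $[-\pi,\pi]$. Thus
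$$\prod_{k=0}^{\ell-1}\tilde M(2^k\zeta)\lesssim\langle2^\ell\|\zeta\|\rangle^{-2N'/5}.\tag{A.6}$$

Put $\Omega(\omega)=Q(\omega)Q(\omega+\pi)\ge1$ and
$$E_\theta(\omega)=\Big(1-\frac{\Omega(\omega)}{\Omega(\theta)}\Big)^{2N'}\Big(1-\frac{\Omega(\omega)}{\max\Omega}\Big)^{N''}.$$
Since $\Omega$ is Lipschitz and $\pi$-periodic, the first bracket is $O(|\sin(\omega-\theta)|)$. The second lies in $[0,1-1/\max\Omega]$. For a large integer $N''$, independent of $\theta$, we therefore have
$$0\le E_\theta(\theta+\zeta)\le(\tfrac12\sin\zeta)^{2N'}\le\tilde M(\zeta)\sin^2(\zeta/2).$$
Moreover, $E_\theta$ is $\pi$-periodic and $\Omega$ divides $1-E_\theta$. Define
$$M_\theta(\omega)=(1-E_\theta(\omega))\,\tilde M(\omega-\theta)+E_\theta(\omega)M(\omega).$$
This trigonometric polynomial is divisible by $Q$, and its degree is at most some $C_2$ independent of $\theta$. It satisfies
$$M_\theta(\omega)+M_\theta(\omega+\pi)=1,\qquad0\le M_\theta(\theta+\zeta)\le\tilde M(\zeta)\big(1+\sin^2(\zeta/2)\big).$$

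Set $K_\theta(\omega)=\prod_{k=0}^{\ell-1}M_{2^k\theta}(2^k\omega)$. It is divisible by $Q_\ell$ and has degree at most $C_22^\ell$. We have $\prod_{k<\ell}(1+\sin^2(2^{k-1}\zeta))\lesssim\langle2^\ell\|\zeta\|\rangle$, so (A.5) and (A.6) give
$$\oint2^\ell K_\theta(\omega)F(2^\ell\omega)\,d\omega=\oint F,\qquad0\le K_\theta(\omega)\lesssim\langle2^\ell\|\omega-\theta\|\rangle^{-\alpha}.\tag{A.7}$$
Here $\alpha=2N'/5-1$. We choose $N'$ so large that (A.1) applies to $\Gamma\Lambda$.

*Step 3: an exact dual concentrated at $\theta$.* Fix $a\ge2$ with $2^{a-2}\ge C_2$. For $m<a$ take $g_m=V_m$. Then (3.3) holds, since $\Gamma\asymp\Gamma(0)$ on bounded sets. For $m\ge a$, put $\ell=m-a$ and
$$g^\theta=2^\ell K_\theta V_m/\hat\Phi_\ell .$$
The polynomial $V_m(\omega)=V_a(2^\ell\omega)$ is divisible by $\sin^{2N+2n}(2^{\ell-1}\omega)$, and $Q_\ell$ divides $K_\theta$. By (A.3), $g^\theta$ is a trigonometric polynomial. By Lemma A.1(a) and (b),
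$$|g^\theta(\omega)|\lesssim\min(1,|2^m\omega|)^{2n}\,K_\theta(\omega)/\Lambda(2^m\omega)\qquad(|\omega|\le\pi).\tag{A.8}$$

For $l\ge\ell$ we have $\hat\Phi_l(\omega)=\hat\Phi_\ell(\omega)\hat\Phi_{l-\ell}(2^\ell\omega)$. Hence (A.7) gives
$$\oint g^\theta\hat\Phi_l=\oint V_a\hat\Phi_{l-\ell}=\delta_{lm}.$$
The lags of $g^\theta\hat\Phi_\ell=2^\ell K_\theta V_m$ lie in $[2^{m-2},C2^m]$. Extreme lags add under multiplication, and for $l<\ell$ the lags of $\hat\Phi_l$ lie between the extreme lags of $\hat\Phi_\ell$. So the lags of $g^\theta\hat\Phi_l$ also lie in $[2^{m-2},C2^m]$. This gives $\oint g^\theta\hat\Phi_l=0$ for $l<\ell$, and the case $l=0$ gives the required range of lags for $g^\theta$.

*Step 4: averaging.* Average $g^\theta$ over $\theta\in[-\pi,\pi]$ with probability density
$$2^m(\Gamma\Lambda)(2^m\theta)\Big/\int_{|x|\le\pi2^m}\Gamma\Lambda .$$
This preserves (3.2) and the range of lags. The bound (3.3) follows from (A.8), (A.7) and (A.1). Taking real parts of the coefficients preserves all three properties, since $\hat\Phi_l$ and the bound in (3.3) are real and even. ∎

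### A.3 Proof of Theorem 3.3

By Lemma A.1(c),
$$d_m\asymp2^{m(1-2n)}\int_{|x|\le\pi2^m}\langle x\rangle^{2n}\Lambda^2,$$
so Lemma A.1(b) gives $D^n_{jj}\lesssim d_j$.

Apply Proposition 3.2 with $\Gamma=\langle x\rangle^{2n}\Lambda$, and write $g_m=(1-e^{i\omega})^nh_m$. By (3.3), $\oint|h_m|^2\lesssim1/d_m$. Given $c\in\mathbb R^J$, write $F=\sum_jc_j\hat\Psi_j=\sum_mb_m\hat\Phi_m$ as in (3.1). Then
$$b_m=\oint h_m\cdot(1-e^{i\omega})^nF .$$
The lags of $h_m$ lie in $[\lfloor2^{m-2}\rfloor,C2^m]$, and each integer belongs to boundedly many of these intervals. The Cauchy–Schwarz inequality on each interval, followed by Parseval's identity, gives
$$\sum_md_mb_m^2\lesssim\oint|1-e^{i\omega}|^{2n}F^2=c^\top D^n_Jc .$$
Since $n\ge1$ and $\sigma(2)\ge3$, we have $d_j\lesssim d_m$ for $m\le j$. So (3.1) gives $d_j^{1/2}|c_j|\lesssim\sum_{m<j}2^{m-j}d_m^{1/2}|b_m|$, and Young's inequality proves the first assertion. The other two follow from it and from $\lambda_{\min}(D^n_J)\le D^n_{JJ}\lesssim d_J$. ∎

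### A.4 Proof of Proposition 3.1

Let $g=|1-e^{i\omega}|^2\sum_l(D^1_J)^{-1}_{jl}\hat\Psi_l$. Then $\oint g\hat\Psi_j=1$, and Theorem 3.3 gives
$$\oint g^2|1-e^{i\omega}|^{-2}=(D^1_J)^{-1}_{jj}\lesssim2^j .$$
By Lemma A.1, the integral of $|1-e^{i\omega}|^2\hat\Psi_j^2$ over $C_32^{-j}<|\omega|\le\pi$ is $O(2^{-j}/C_3)$. For a large constant $C_3$, the Cauchy–Schwarz inequality shows that this range contributes at most $1/2$ to $\oint g\hat\Psi_j$. Since $\hat\Psi_j\ge0$ and $\oint\hat\Psi_j=1$, some $|\omega_0|\le C_32^{-j}$ has $g(\omega_0)\ge1/2$.

Take $S\equiv0$ and $\mu_t=A\cos(\omega_0t+\varphi)$ with $A=L(2^j/(C_3T))^n$. This model belongs to $\mathcal C$ for every phase $\varphi$. At each location unaffected by the boundary, the average of $2^{\gamma j}\hat S_j^\nabla$ over $\varphi$ equals $2^{\gamma j}A^2g(\omega_0)/2\gtrsim B_j$. At least half of the locations are unaffected, so Jensen's inequality completes the proof. ∎

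### A.5 Proof of Theorem 3.4: Upper Bound

If $r_j>c_1$, the risk of the zero estimator is at most $4$. Suppose that $r_j\le c_1$ and fix $m<j$. Write $r=r_m$, $\lambda=\lambda_m$, $\mathcal I=\mathcal I(\lambda)$ and $x=2^m\|\omega\|$. We shall prove that
$$4^{\gamma m}\,\mathbb E\int_0^1(\hat b_m-b_m)^2\,dz\lesssim r^2.\tag{A.9}$$
By (3.1), Minkowski's inequality and Lemma A.3, the square root of the risk of $\hat S_j$ is then at most a constant times
$$\sum_{m<j}2^{(1-\gamma)(m-j)}r_m\lesssim r_j\asymp R_j .$$

*Set-up.* Since $r\gtrsim\rho_m\ge2^m/T$, a large $C_1$ makes $H$ exceed all lags of $u(\omega)=\sum u_\tau e^{i\tau\omega}$. A small $c_1$ then ensures that the block fits in the sample. By (3.4),
$$H/T\asymp r,\qquad2^m/H\lesssim2^m/(H\mathcal I)\asymp r^2.\tag{A.10}$$
The functions $\Gamma_\lambda$ are moderate uniformly in $\lambda$. By (3.3) and Lemma A.3,
$$|u(\omega)|\lesssim\bar u(\omega):=4^{nm}\langle x\rangle^{-2n}\,\Gamma_\lambda(x)/\mathcal I\le4^{nm}\lambda/\mathcal I .$$

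Let $y$ equal $\nabla^n\mu$ on the block and $0$ elsewhere, and let $\tilde\epsilon=\nabla^n\epsilon$. Then
$$\hat b_m(z)=(y+\tilde\epsilon)^\top\mathsf G\,(y+\tilde\epsilon),\qquad\mathsf G_{ts}=w_tu_{s-t}.$$
In the Fourier domain, $\mathsf G$ has a kernel of modulus $|\hat w(\omega-\omega')||u(\omega)|$, where $\hat w(\omega)=\sum_t w_te^{-it\omega}$. By (A.2), $|\hat w(\omega)|\lesssim\langle H\|\omega\|\rangle^{-\alpha}$ for every $\alpha$.

*The trend.* Put $Y(z)=H^{-1}\|y\|^2\,T^{2n}/L^2$. Each time point lies in the block for a set of $z$ of measure $O(H/T)$. Since $p\ge4$, Jensen's inequality gives $\int_0^1Y^2\lesssim1$. By (3.4),
$$2^{\gamma m}|y^\top\mathsf Gy|\lesssim2^{\gamma m}H^{-1}\|y\|^2\sup\bar u\le B_m\lambda\,\mathcal I^{-1}\,Y(z)=rY(z).\tag{A.11}$$

*The random terms.* Replacing each $S_l$ by its upper bound increases the covariance operator. By Lemma A.1(d), the covariance operator of $\tilde\epsilon$ is therefore at most a constant times the Fourier multiplier $\mathsf V$ with symbol
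$$v(\omega)=(2^{-m}\langle x\rangle)^{2n+\gamma-1}.$$
Note that $v\bar u=2^{(1-\gamma)m}\langle x\rangle^{\gamma-1}\Gamma_\lambda/\mathcal I$. From $\Gamma_\lambda\le\langle x\rangle^{2-2\gamma}\Lambda$ we obtain
$$\sup v\bar u\lesssim2^{(1-\gamma)m}/\mathcal I,\qquad\oint v^2\bar u^2\lesssim2^{(1-2\gamma)m}/\mathcal I .$$
For independent standardised variables with bounded fourth moments, the variance of a quadratic form is at most a constant times its squared Hilbert–Schmidt norm. With (A.1) and (A.10), this gives
$$4^{\gamma m}\operatorname{Var}(\tilde\epsilon^\top\mathsf G\tilde\epsilon)\lesssim4^{\gamma m}\|\mathsf V^{1/2}\mathsf G\mathsf V^{1/2}\|_{\rm HS}^2\lesssim\frac{4^{\gamma m}}H\oint v^2\bar u^2\lesssim r^2.\tag{A.12}$$
Since $v$ is a moderate function of $x$, Schur's test bounds the operator norms of $\mathsf V^{1/2}\mathsf G$ and $\mathsf V^{1/2}\mathsf G^\top$ by $CH^{-1}\sup(v^{1/2}\bar u)$. Hence
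$$4^{\gamma m}\,\mathbb E\big(y^\top(\mathsf G+\mathsf G^\top)\tilde\epsilon\big)^2\lesssim\Big(\frac{2^{\gamma m}}H\|y\|^2\sup\bar u\Big)\Big(\frac{2^{\gamma m}}H\sup v\bar u\Big)\lesssim r^3\,Y(z).\tag{A.13}$$

*The nonstationarity.* Let $\chi_l=\nabla^n\psi_l$ and $c_l(k)=\sum_{t,s}\mathsf G_{ts}\,\chi_l(t-k)\chi_l(s-k)$. Then
$$\mathbb E\,\tilde\epsilon^\top\mathsf G\tilde\epsilon=\sum_{l,k}S_l(k/T)c_l(k),\qquad\sum_kc_l(k)=\oint g_m\hat\Psi_l=2\delta_{l,m+1}-\delta_{lm}.$$
The remaining bias is therefore $\sum_{l,k}\{S_l(k/T)-S_l(z)\}c_l(k)$.

We have $c_l(k)=0$ unless $|k-zT|\lesssim H+2^l$. The lags of $u$ are at least $\lfloor2^{m-2}\rfloor+n$, while the support of $\chi_l$ has diameter less than $2N2^l+n$. So $c_l\equiv0$ for $l<m-C$. For $l\ge m-C$, Lemma A.1(a) and (b) give
$$x^2\hat\Psi_l\lesssim2^{2m-l}\langle x\rangle^2\Lambda(x),\qquad\text{so that}\qquad\bar u\,|\hat\chi_l|^2\lesssim2^{2m-l}\,\Gamma_\lambda(x)\Lambda(x)/\mathcal I .$$
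Using $2|\hat\chi_l(\omega)\hat\chi_l(\omega')|\le|\hat\chi_l(\omega)|^2+|\hat\chi_l(\omega')|^2$ and (A.1), we find
$$|c_l(k)|\le\oint\!\!\oint|\hat w(\omega-\omega')|\,|u(\omega)|\,|\hat\chi_l(\omega)\hat\chi_l(\omega')|\lesssim\frac1H\oint\bar u\,|\hat\chi_l|^2\lesssim\frac{2^{m-l}}H .$$
The remaining bias, multiplied by $2^{\gamma m}$, is thus at most a constant times
$$\sum_{l\ge m-C}2^{(1+\gamma)(m-l)}\Big(1+\frac{2^l}H\Big)\min\Big(1,\frac{H+2^l}T\Big)\lesssim\frac HT+\frac{2^m}H\lesssim r,\tag{A.14}$$
where we have split the sum at $2^l=H$. Combining (A.11)–(A.14) and integrating over $z$ proves (A.9). ∎

### A.6 Proof of Theorem 3.4: Lower Bound

As in Wang et al. (2008), we use a random trend to imitate a change in the noise. Here the trend imitates the change only on a selected set of frequencies, and the remainder is hidden by sampling error.

Write $r=r_j$, $\lambda=\lambda_j$, $\mathcal I=\mathcal I(\lambda)$ and $x=2^j\|\omega\|$. All innovations are Gaussian. Suppose first that $p<\infty$.

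*The spectra.* Put $h=1/\lceil1/r\rceil$, so that $h\le r$ and $h\asymp\min(1,r)$. Let $H=hT\gtrsim2^j$ and $\delta=\varepsilon h$, where $\varepsilon\le1$ is a small constant. For $0\le s<1/h$, let $w^s(z)=w(z/h-s)$. For $\eta\in\{0,1\}^{1/h}$, define
$$S_j=2^{-\gamma j}\Big(1+\delta\sum_s\eta_sw^s\Big),\qquad S_l=2^{-\gamma l}\quad(l\ne j).$$
These spectra satisfy Definition 2.1.

*The trends.* Let $\mathcal E$ be the symmetric set of frequencies at which $\Gamma_\lambda(x)=\lambda\langle x\rangle^{2n}$. Let $\psi^{\mathcal E}$ be the real sequence with Fourier transform $\mathbf 1_{\mathcal E}\hat\psi_j$. With independent standard normal $\zeta_k$, independent of the noise, put
$$\mu_t=\sum_k\Big(\delta2^{-\gamma j}\sum_s(1-\eta_s)w^s(k/T)\Big)^{1/2}\psi^{\mathcal E}(t-k)\,\zeta_k .$$
By Lemma A.1(b), the definition of $\mathcal E$ and (3.4),
$$\operatorname{Var}(\nabla^n\mu_t)\le\delta2^{-\gamma j}\oint\mathbf 1_{\mathcal E}|\omega|^{2n}\hat\Psi_j\lesssim\delta\,2^{-(\gamma+2n)j}\,\frac{\mathcal I}\lambda=\frac\delta r\,L^2T^{-2n}\le\varepsilon L^2T^{-2n}.\tag{A.15}$$
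For small $\varepsilon$, Markov's inequality shows that $\mu$ violates Property 3 with probability at most $1/8$.

*Distance between the laws.* Let $\mathbb P_\eta$ be the law of the data with $\mu$ integrated out. It is centred Gaussian. Its covariance $\Sigma_\eta$ is the restriction to $\{0,\dots,T-1\}$ of
$$\mathsf F+\delta2^{-\gamma j}\sum_s\big\{\eta_s\mathsf C_s+(1-\eta_s)\mathsf C_s^{\mathcal E}\big\}.$$
Here $\mathsf F$ is the multiplier $f$ of Lemma A.1(d),
$$\mathsf C_s(t,t')=\sum_kw^s(k/T)\,\psi_j(t-k)\psi_j(t'-k),$$
and $\mathsf C_s^{\mathcal E}$ is defined in the same way with $\psi^{\mathcal E}$.

Suppose that $\eta$ and $\eta'$ differ only in coordinate $s$, and put $\Delta=\Sigma_\eta-\Sigma_{\eta'}$. The two Kullback–Leibler divergences between $\mathbb P_\eta$ and $\mathbb P_{\eta'}$ have sum $\frac12\operatorname{tr}(\Sigma_\eta^{-1}\Delta\Sigma_{\eta'}^{-1}\Delta)$.

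Let $\mathsf R$ denote restriction to the sample. Both covariances dominate $\Sigma=\mathsf R\mathsf F\mathsf R^*$, and $\Sigma^{-1/2}\mathsf R\mathsf F^{1/2}$ is a contraction. So the sum of the divergences is at most
$$\delta^24^{-\gamma j}\big\|\mathsf F^{-1/2}(\mathsf C_s-\mathsf C_s^{\mathcal E})\mathsf F^{-1/2}\big\|^2_{\rm HS}.$$
The Fourier kernel of $\mathsf C_s-\mathsf C_s^{\mathcal E}$ vanishes on $\mathcal E\times\mathcal E$ and agrees with that of $\mathsf C_s$ elsewhere. By Lemma A.1(b) and (d), $2^{-\gamma j}\hat\Psi_j/f\lesssim\langle x\rangle^{1-\gamma}\Lambda(x)$, which is moderate. By symmetry, (A.2) and (A.1), the last display is at most a constant times
$$\delta^2H\oint\mathbf 1_{\mathcal E^c}\,\langle x\rangle^{2-2\gamma}\Lambda(x)^2\le\delta^2H2^{-j}\,\mathcal I=\varepsilon^2(h/r)^3\le\varepsilon^2.\tag{A.16}$$
For small $\varepsilon$, Pinsker's inequality puts neighbouring laws within total variation distance $1/4$.

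*Conclusion.* We use Assouad's argument (Tsybakov, 2009, Section 2.7). Let $\eta$ be uniform. Given an estimator $\hat S_j$, let $\hat\eta_s$ indicate which of the two possible spectra is closer to it in $L^2[sh,(s+1)h]$. Let $\mathcal D\in[0,1]$ be the proportion of wrong coordinates.

Each coordinate is wrong with probability at least $(1-1/4)/2$, so $\mathbb E\mathcal D\ge3/8$. Discarding the event on which $\mu$ violates Property 3 leaves an expectation of at least $1/4$. The normalised loss is at least $\frac14\delta^2\mathcal D\int w^2$. Hence
$$\mathcal R_{j,T}\gtrsim\delta^2\asymp\min(1,R_j^2).$$

For $p=\infty$, carry out the construction with $L/\sqrt{\log T}$ in place of $L$. By (A.15) and a union bound, $\max_t|\nabla^n\mu_t|>LT^{-n}$ has probability at most $2T^{1-c/\varepsilon}\le1/8$ for small $\varepsilon$. The rest of the proof is unchanged. ∎

### A.7 Proof of Corollary 4.1

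At a crossover scale, $B_j\asymp1$ and $\rho_j$ is of the order of a negative power of $T$. So $R_j\to0$ exactly when $q\ge1$, and (2.3) gives (a).

For (b), the case $q\le1$ follows from $B_j=T^{(2n+\gamma)\beta-2n+o(1)}$. If $q>1$, then $(1-\kappa)/(3\kappa)=\vartheta$, and
$$B_j^\kappa\rho_j^{1-\kappa}=\big\{L^22^{\gamma j}(2^j/T)^{2n+\vartheta}\big\}^\kappa .$$
This tends to $0$ for $\beta<\beta^*$ and to $\infty$ for $\beta>\beta^*$, in both cases at a polynomial rate. The logarithm for $p=\infty$ therefore has no effect.

Finally, $r\gtrsim1$ in each impossibility statement. In Section A.6, take $h=1$ and a single smooth, compactly supported window with values in $[0,1]$ which equals $1$ on $[-2N,2N+1]$. The bounds (A.15) and (A.16) still hold up to constants. The observed noise depends on $S_j$ only through its values on this interval, so both hypotheses are realised by spectra which are constant in time. ∎
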